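# Margin under a Change of Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ashlagi, Livni, Moran and Waknine showed that combinations of distance functions are learnable in every metric space once the margin exceeds a third of the diameter, and can be unlearnable below it. We ask whether learnability at *all* margins and scales can be obtained by changing the metric, while keeping near points near and far points far.

For graphs of bounded degree, the answer changes at the rate $e^{1/\gamma}$. Every such graph has a coarsely equivalent metric whose distance class has fat-shattering dimension $O(e^{1/\gamma})$. In contrast, a single graph of maximum degree three embeds coarsely in no metric space with rate $\exp(\gamma^{-c})$, for any $c<1$.

The negative result rests on bounded-degree graphs that satisfy a mixing lemma against every class of small VC or fat-shattering dimension. These graphs also show that approximating the balls of an $n$-point metric within a factor $K$ can require VC dimension $(\log n/K)^{1-o(1)}$, which is nearly tight.

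## 1 Introduction

Consider the concepts that label the points within distance $r$ of a center as positive, and those beyond distance $R$ as negative. Ashlagi, Livni, Moran and Waknine [ALMW26] observed that for $R>3r$ this class is learnable in every metric space, by the triangle inequality alone. They extended this to the class $\mathcal D_X$ of bounded combinations of distance functions, at margins above $\frac13\mathtt{diam}(X)$. At smaller margins $\mathcal D_X$ may be unlearnable.

The metric, however, is usually a modelling choice. One may try to replace it by a better behaved one, much as a kernel replaces a representation. This suggests the following question.

> **Can a metric be replaced by one whose distance functions are learnable at every margin, without confusing near points with far ones? At what cost in sample complexity?**

A small example shows the obstacle. Give $\mathbb Z_{2q}^m$ the cyclic $\ell_\infty$ metric, where $q$ is the least odd integer above $K$. Suppose that each unit ball is replaced by a set $H_c$ with $B(c,1)\subseteq H_c\subseteq B(c,K)$, and that these sets have VC dimension $\nu$.

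For odd $t$, let $p_t$ be the probability that $c+\xi\in H_c$. Here $c$ is uniform, and $\xi$ is a uniform sign vector with one random coordinate overwritten by $t$. Then $p_1=1$ and $p_q=0$. Take a uniform point $z$ and uniform signs $\sigma$, and put $c_\sigma=z-\sigma$ and $x_i=z+(t+1)e_i$. The $i$-th coordinate of $x_i-c_\sigma$ is $t+2$ or $t$, according to $\sigma_i$. Hence
$$
|p_{t+2}-p_t|=2\Big|\mathbb E\,\frac1m\sum_{i=1}^m\sigma_i\mathbf 1[x_i\in H_{c_\sigma}]\Big|\le C\sqrt{\nu/m},
$$
by the Rademacher bound for VC classes. Summing over $t$ gives
$$
\nu=\Omega(m/K^2). \tag{1}
$$
So a learnable class cannot notice a single step in a chain of distributions that leads from near pairs to far ones.

**Graphs of bounded degree.** This example needs huge unit balls. In a graph of bounded degree, balls of any fixed radius form a VC class, and the issue is whether one learning rate can serve all scales.

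> **Which learning rates can be achieved on every bounded-degree graph by a change of metric?**

We show that $e^{1/\gamma}$ can be achieved, and that $\exp(\gamma^{-c})$ cannot for any $c<1$. The positive half applies the $R>3r$ argument at all scales at once. For the negative half, we build a chain as above that starts at the edges of a bounded-degree graph and ends at independent pairs of vertices.

## 2 Background & Problem Setup

Logarithms are natural unless a base is shown. Constants $C$ may change from line to line.

**Distance classes.** A real-valued class $\mathcal F$ *$\gamma$-shatters* $x_1,\dots,x_m$ if there are thresholds $r_i$ such that for every $\sigma\in\{\pm1\}^m$, some $f\in\mathcal F$ satisfies $\sigma_i(f(x_i)-r_i)\ge\gamma$ for all $i$. The largest such $m$ is $\mathtt{fat}_\gamma(\mathcal F)$. For a finite metric space $(Z,\rho)$, let
$$
\mathcal D_Z=\Big\{\sum_{c\in Z}a_c\,\rho(c,\cdot)\ :\ \sum_c|a_c|\le1\Big\}.
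$$
Its sample complexity at margin $\gamma$ is governed by $\mathtt{fat}_\gamma(\mathcal D_Z)$ [ALMW26].

A Banach space $\mathcal B$ is *learnable* if the class $L_{\mathcal B}$ of functionals of norm at most one, acting on the unit ball, has finite fat-shattering dimension at every margin. In that case $\mathtt{fat}_\gamma(L_{\mathcal B})$ is bounded by a polynomial in $1/\gamma$ [Gur01, MS04].

**Rates.** A *profile* is a non-increasing function $\phi:(0,1)\to\mathbb R$ with $\phi(\gamma)\ge16/\gamma^4$. A metric space $Y$ *has rate $\phi$* if, for some $C$,
$$
\mathtt{fat}_{\gamma\cdot\mathtt{diam}(Z)}(\mathcal D_Z)\le C\phi(\gamma)
$$
for all $\gamma\in(0,1)$ and all finite $Z\subseteq Y$ with $|Z|\ge2$. The lower bound on profiles is only a normalization. For the exponential rates above, it holds after multiplying by a constant.

Hilbert space and $L_1$ have rate $\phi$ for every profile. Indeed, if $\mathtt{diam}(Z)=1$, Schoenberg's theorem [Sch38] gives $\rho(x,y)=\|u_x-u_y\|_2^2$ with $\|u_x\|_2\le1$. Expanding the square makes $\mathcal D_Z$ a bounded linear class in Hilbert space, of fat-shattering dimension $O(\gamma^{-2})$.

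**Embeddings.** A map $f:(X,d)\to(Y,\rho)$ is a *coarse embedding* if
$$
\omega_-(d(x,y))\le\rho(f(x),f(y))\le\omega_+(d(x,y))
$$
for finite non-decreasing functions $\omega_\pm$ with $\omega_-(t)\to\infty$. It has *distortion* at most $K$ if one can take $\omega_-(t)=st$ and $\omega_+(t)=Kst$ for some $s>0$. Connected graphs carry the shortest-path metric.

**Kernels.** A *kernel* on a finite set $\Omega$ is any function $H:\Omega^2\to[0,1]$. Its VC and fat-shattering dimensions are those of the class of its rows $H(c,\cdot)$. For uniform signs $\sigma$, put
$$
\mathtt{Rad}_m(H)=\max_{x_1,\dots,x_m\in\Omega}\ \mathbb E_\sigma\max_{c\in\Omega}\frac1m\sum_{i=1}^m\sigma_iH(c,x_i),
$$
where points may repeat. We use three standard bounds:
$$
\mathbb E_\sigma\max_{u\in A}\langle\sigma,u\rangle\le\sqrt{2m\log|A|}\qquad\text{for finite }A\subset[-1,1]^m, \tag{2}
$$
$$
\mathtt{Rad}_m(H)\le C\sqrt{\mathtt{VC}(H)/m}\qquad\text{for }\{0,1\}\text{-valued }H, \tag{3}
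$$
$$
\mathtt{Rad}_m(H)\le C\gamma+C\sqrt{\mathtt{fat}_\gamma(H)\log(2/\gamma)/m}\qquad\text{for }\gamma\in(0,1). \tag{4}
$$
The first is Massart's lemma, and the second appears in [BM02]. The third follows from (2) and the theorem of [MV03] that the $L_2$ covering numbers at radius $t$ are at most $(2/t)^{C\,\mathtt{fat}_{t/C}(H)}$.

**Discrepancy.** A *regular graph of degree $D$* on $\Omega$ is a list of permutations $\tau_1,\dots,\tau_D$ of $\Omega$. A random edge is a pair $(c,\tau_sc)$ with $c$ and $s$ uniform. Define
$$
\mathtt{disc}(G,H)=\big|\mathbb E_{c,s}H(c,\tau_sc)-\mathbb E_{c,x}H(c,x)\big|,
$$
where $c,x$ are independent and uniform in the second term. The expander mixing lemma bounds this quantity when $H$ is the indicator of a rectangle.

## 3 Related Work

### 3.1 Distance Classes and Disambiguation

Beyond [ALMW26], Ivanov, Jung and Naszódi [IJN26] prove dimension-free bounds for balls with margin in $L_p$. Both papers study distance classes in a fixed metric.

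Replacing a ball with margin by an ordinary set is a *disambiguation* in the sense of [AHHM22]. That paper and [CHHH23] give learnable partial classes with no learnable disambiguation. An $\Omega(\log n)$ lower bound for a class built from random graphs appears in [Sep26]. Bourneuf, Kiladjian and Thomassé [BKT26] show that half-spaces on spheres have no disambiguation of bounded VC dimension, at any fixed margin. Since caps are balls, this already gives the qualitative content of (1). What we add is the nearly optimal dependence on $K$, and obstructions of bounded degree.

### 3.2 Expanders and Non-Embeddability

Expanders need distortion $\Omega(\log n)$ in Hilbert space [LLR95], matching Bourgain's upper bound [Bou85]. Lafforgue [Laf09] constructed bounded-degree graphs that embed coarsely in no Banach space of nontrivial type, that is, in no learnable Banach space. Mendel and Naor [MN14] constructed expanders with respect to all uniformly convex spaces, using the zig-zag product.

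These constructions rely on vector-valued harmonic analysis. Ours uses only Rademacher averages, so it applies to targets with no linear structure.

For semi-algebraic relations of bounded complexity, mixing in any good expander follows from the regularity lemma of [FGLNP12]. This fails for VC classes. A graph without 4-cycles has VC dimension at most two, so a sparse expander of large girth is not mixing against its own adjacency matrix.

### 3.3 Sources of the Technique

The example in the introduction adapts the distributions used for the gap-$\ell_\infty$ problem [BJKS04] and for metric cotype [MN08]. We reduce degrees by the zig-zag product [RVW02], as in [MN14], but without graph powering.

Lemma 5.4(a) is the induced-matching construction of Fischer et al. [FLNRRS02], placed on a torus. Assadi, Khanna and Li [AKL17] used such matchings in lower bounds for estimating matrix rank. Lemma 5.4(b) is a matrix version of decoding Reed–Muller codes along lines.

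## 4 Main Results

### 4.1 Learnability after a change of metric

**Theorem 4.1 (A Dichotomy for Rates).**

1. Let $\phi$ be a profile with $\int_0^1\log\phi(\gamma)\,d\gamma=\infty$. Then every connected graph of bounded degree embeds coarsely in a metric space of rate $\phi$.

2. There is a connected graph $X$ of maximum degree three with the following property. Let $Y$ be a metric space of rate $\phi$, where
$$
\int_0^1\log\phi(\gamma)\,\log\log\phi(\gamma)\,d\gamma<\infty, \tag{5}
$$
or let $Y$ be a learnable Banach space. Then $X$ does not embed coarsely in $Y$. Moreover, for every $n\ge2$, some $n$ vertices of $X$ require distortion $\Omega_Y(\log n)$ in $Y$.

In particular, **the rate $\exp(\gamma^{-c})$ is achievable on all bounded-degree graphs if and only if $c\ge1$.** The distortion bound is optimal, since Hilbert space is an admissible $Y$. The Banach case recovers Lafforgue's non-embeddability theorem by a different proof.

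The two integral tests leave a narrow gap, which we do not close. If $\log\phi(\gamma)\asymp\gamma^{-1}\log^{-a}(1/\gamma)$ near zero, then part 1 covers $a\le1$ and part 2 covers $a>2$.

### 4.2 The VC dimension of approximate balls

Let $V(n,K)$ be the least $\nu$ with the following property. In every metric space with at most $n$ points, and for every $r>0$, there are sets $B(c,r)\subseteq H_c\subseteq B(c,Kr)$, one for each point $c$, that form a class of VC dimension at most $\nu$. For $K\ge3$, the corresponding partial class has VC dimension at most one [ALMW26].

**Theorem 4.2 (Approximate Balls).** For $n\ge2$, $K\ge3$ and $\theta\in(0,1)$,
$$
\Omega_\theta\Big(\Big(\frac{\log n}{K}\Big)^{\theta}\Big)\le V(n,K)\le O\Big(\frac{\log n}{K}+\log K\Big).
$$
For fixed $K$, we have $V(n,K)=\Theta(\log n)$.

The upper bound is a direct consequence of the sparse covers of [AP90]. For $K\le\log n/\log\log n$, the theorem says that they are nearly the best way to approximate balls by a VC class.

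### 4.3 Mixing against learnable classes

The lower bounds come from the next result. A *family* consists of regular graphs $G(D,n)$, one for each sufficiently large integer $D$ and each $n\ge D^9$. We require that $G(D,n)$ have degree at most $D$ and between $n^{1/18}$ and $n$ vertices.

**Theorem 4.3 (A Mixing Lemma for Learnable Classes).**

1. There is a family with the following property. For every profile $\phi$ satisfying (5) and every $\varepsilon>0$, there is $D$ such that
$$
\mathtt{disc}(G(D,n),H)\le\varepsilon
$$
for all $n$ and all kernels satisfying $\mathtt{fat}_\gamma(H)\le\phi(\gamma)$ for every $\gamma$.

2. For every $\theta\in(0,1)$ there is a family such that all $\{0,1\}$-valued kernels satisfy
$$
\mathtt{disc}(G(D,n),H)\le C_\theta\sqrt{\frac{\mathtt{VC}(H)}{(\log D)^\theta}}.
$$

No exponent $\theta>1$ is possible. The indicator of the edge set has VC dimension at most $1+\log_2D$, and its discrepancy tends to one as $n\to\infty$.

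The main step takes place in the space of matrices over a finite field. A learnable class can barely distinguish a pair whose difference has rank $t$ from a pair whose difference has a noticeably smaller rank. A short chain therefore connects independent pairs to pairs with a low-rank difference, and the latter form a sparse graph. We then repeat this sparsification at every scale. Condition (5) makes the errors summable.

## 5 Proofs

### 5.1 Proof of the dichotomy

**Proof of Theorem 4.1, part 1.** Let $(X,d)$ have maximum degree at most $\Delta$, where $\Delta\ge2$. Its balls of radius $t$ have at most $\Delta^{t+1}$ points. Put $\psi=\sqrt\phi$, and define
$$
\epsilon_j=\sup\{\gamma\in(0,1):\psi(\gamma)\ge3^j\},\qquad
\omega(t)=\sum_{j\ge0}\epsilon_j\mathbf 1[t\ge3^j],\qquad \rho=\omega\circ d.
$$
We have $\omega(1)=1$ and $\omega(3t)\le\omega(t)+1$. For $s\ge t\ge1$ it follows that $\omega(s+t)\le\omega(s)+\omega(t)$, so $\rho$ is a metric. Also,
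$$
\sum_j\epsilon_j=\int_0^1\#\{j\ge0:3^j\le\psi(\gamma)\}\,d\gamma\ge\int_0^1\log_3\psi=\infty.
$$
Thus the identity map $(X,d)\to(X,\rho)$ is a coarse embedding. It remains to bound the rate of $(X,\rho)$.

Let $Z$ be finite, with $\rho$-diameter $M\ge1$, and suppose that $2m$ points are $\gamma M$-shattered by $\mathcal D_Z$. Pair them greedily: let $(a_i,b_i)$ be a $d$-closest pair among the points not in earlier pairs.

Given $\sigma\in\{\pm1\}^m$, label $a_i$ by $\sigma_i$ and $b_i$ by $-\sigma_i$. Take half the difference of the functions realizing this labeling and its opposite. This function lies in $\mathcal D_Z$, and the thresholds cancel. Since it is an absolutely convex combination of distance functions,
$$
2m\gamma M\le\max_{c\in Z}\Big|\sum_{i=1}^m\sigma_i\big(\rho(c,a_i)-\rho(c,b_i)\big)\Big|. \tag{6}
$$
Write $\omega=\omega'+\omega''$, where $\omega'$ collects the terms with $\epsilon_j>\gamma$.

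*Large scales.* Fix $c\in Z$, and let $t_i\le s_i$ be the two numbers $d(c,a_i)$ and $d(c,b_i)$. We claim that the intervals $(t_i,s_i/3]$ are pairwise disjoint.

Suppose that $u$ lies in the intervals with indices $i<i'$. Then a point of pair $i$ and a point of pair $i'$ are at distance less than $2u$. The greedy choice gives $d(a_i,b_i)<2u$. Hence $s_i<3u$, a contradiction.

Since $\omega''(s)\le\omega''(s/3)+\gamma$, disjointness yields
$$
\sum_i\big(\omega''(s_i)-\omega''(t_i)\big)\le m\gamma+M.
$$

*Small scales.* If $\epsilon_j>\gamma$ then $3^j\le\psi(\gamma)$, so $\omega'$ is constant on $[\psi(\gamma),\infty)$. Therefore the vector $\big(\omega'(d(c,a_i))-\omega'(d(c,b_i))\big)_{i\le m}$ vanishes for all but $2m\Delta^{\psi(\gamma)+1}$ centers $c\in Z$. Its entries lie in $[-M,M]$.

Now average (6) over $\sigma$, and apply (2) to these vectors and their negatives. Using $M\ge1$, we get
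$$
m\gamma\le1+\sqrt{2m\log\big(4m\Delta^{\psi(\gamma)+1}\big)}.
$$
Hence $m=O\big((\psi(\gamma)\log\Delta+\log(2/\gamma))/\gamma^2\big)$. As $\psi(\gamma)\ge4/\gamma^2$, this is $O(\phi(\gamma)\log\Delta)$. ∎

For part 2 we use the family of Theorem 4.3(1), which is constructed in Section 5.3.

**Lemma 5.1 (Concentration).** Let $Y$ be as in Theorem 4.1(2). There is $D$ such that the following holds for all $n\ge D^9$ and $\Lambda>0$. If $f:G(D,n)\to Y$ maps the ends of each edge to points at distance at most $\Lambda$, then some ball of radius $80\Lambda$ contains the images of at least half of the vertices.

**Proof.** *Spaces of rate $\phi$.* Put $T=4\Lambda$ and
$$
H(c,x)=\max\{0,\ 1-\rho(f(c),f(x))/T\}.
$$
Suppose that $H$ $\gamma$-shatters $x_1,\dots,x_m$, where $m\ge2$, with thresholds $r_i$ and rows $c_\sigma$. Since $H\ge0$, every $r_i$ is at least $\gamma$. So $\rho(f(c_\sigma),f(x_i))<T$ whenever $\sigma_i=1$.

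Let $Z$ consist of all points $f(x_i)$, together with the points $f(c_\sigma)$ with $\sigma_m=1$. The latter are within $T$ of $f(x_m)$. The all-positive labeling shows that the former are within $2T$ of $f(x_m)$. Thus $\mathtt{diam}(Z)\le4T$.

Furthermore, $\rho(f(c_\sigma),f(x_i))$ is at most $T(1-r_i-\gamma)$ if $\sigma_i=1$, and at least $T(1-r_i+\gamma)$ otherwise. So $\mathcal D_Z$ $\gamma T$-shatters $f(x_1),\dots,f(x_{m-1})$. It follows that
$$
\mathtt{fat}_\gamma(H)\le1+C\phi(\gamma/4).
$$
For $C\ge1$, the right side is a profile that satisfies (5) and does not depend on $f$ or $\Lambda$. Choose $D$ for this profile and $\varepsilon=1/4$. Since $H\ge3/4$ on edges, $\mathbb E_{c,x}H\ge1/2$. Some row is therefore positive on at least half of the vertices, as required.

*Learnable Banach spaces.* Choose $T>0$ so that some ball of radius $T$ contains the images of $9/10$ of the vertices, but no ball of radius $T/2$ does. If there is no such $T$, arbitrarily small balls suffice and we are done. Translate so that the ball is centered at zero.

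Let $g$ be $f$ followed by the radial retraction onto the ball of radius $2T$, which is 2-Lipschitz. The mean $\bar g$ has norm at most $1.1T$. If $\|g(c)-\bar g\|\le T/2$, then $\|g(c)\|<2T$ and so $g(c)=f(c)$. By the choice of $T$, this gives $\mathbb E\|g-\bar g\|\ge T/20$.

Let $w_c$ be a norming functional for $g(c)-\bar g$, and put $H(c,x)=\frac12+w_c(g(x))/(4T)$. Then $\mathtt{fat}_\gamma(H)\le\mathtt{fat}_{2\gamma}(L_Y)$ is bounded by a fixed polynomial profile. Choose $D$ for this profile and $\varepsilon=1/160$. Comparing edges with independent pairs gives
$$
\mathbb E\|g-\bar g\|\le2\Lambda+T/40.
$$
Hence $T\le80\Lambda$. ∎

**Proof of Theorem 4.1, part 2.** For each $G(D,n)$, take the underlying simple undirected graph and add a path through all its vertices. The result is connected and has degree at most $2D+2$. Replace each vertex by a path with one vertex for each incident edge, and let an end of this path represent the original vertex.

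Join one representative from each of these countably many graphs to its own vertex of an infinite ray. This is the graph $X$, and it has maximum degree three. The representatives of the ends of an edge of $G(D,n)$ are at distance at most $4D+3$.

Fix $D$ from Lemma 5.1, and suppose that $f:X\to Y$ is a coarse embedding. Apply the lemma with a positive $\Lambda\ge\omega_+(4D+3)$. At least $n^{1/18}/2$ representatives have images at pairwise distance at most $160\Lambda$. Their pairwise distances in $X$ are then at most some $t_0$ independent of $n$. Hence
$$
n^{1/18}/2\le3^{t_0+1},
$$
which fails for large $n$.

If the representatives of $G(D,n)$ embed with distortion $K$, the same inequality holds with $t_0=160K(4D+3)$. So $K=\Omega_Y(\log n)$. There are at most $n$ representatives, and adding vertices cannot decrease the distortion. ∎

### 5.2 Proof of the bounds for approximate balls

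**Proof of Theorem 4.2.** *Upper bound.* Awerbuch and Peleg [AP90] prove that for every integer $k\ge1$ there is a collection of sets of radius at most $(2k-1)r$ with two properties. Each ball $B(c,r)$ lies in one of the sets, and each point lies in at most $2kn^{1/k}$ of them.

Take $k=\lfloor(K+2)/4\rfloor$, and let $H_c$ be a set containing $B(c,r)$. Then $H_c\subseteq B(c,Kr)$. A point of a shattered $\nu$-set lies in at least $2^{\nu-1}$ distinct sets, so $\nu\le1+\log_2(2kn^{1/k})$.

*Lower bound.* Two distant points show that $V(n,K)\ge1$. We may therefore assume that $\log n/K$ exceeds any given constant depending on $\theta$.

Let $D=\lfloor n^{1/(40(K+1))}\rfloor$, and take $G(D,n)$ from Theorem 4.3(2). Make it undirected and add a spanning path, as above. Its degree is at most $2D+2\le D^2$, so its balls of radius $K$ have at most $n^{1/20}$ points. This is at most half of the vertices.

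If $B(c,1)\subseteq H_c\subseteq B(c,K)$, then the kernel $H(c,x)=\mathbf 1[x\in H_c]$ equals one on edges and has mean at most $1/2$. Theorem 4.3(2) gives $\mathtt{VC}(H)=\Omega_\theta((\log D)^\theta)$, as required.

For fixed $K$, apply (1) with $m=\lfloor\log n/\log(2q)\rfloor$. ∎

### 5.3 Proof of the mixing lemma

Fix a sequence $\beta=(\beta_m)_{m\ge1}$ of nonnegative numbers. Call a kernel $H$ *$\beta$-bounded* if $\mathtt{Rad}_m(H)\le\beta_m$ for all $m$. Let $\mathtt{disc}_\beta(G)$ be the supremum of $\mathtt{disc}(G,H)$ over such kernels.

If $H$ is $\beta$-bounded, then so is every *pullback* $(c,x)\mapsto H(f(c),g(x))$, for arbitrary maps $f$ and $g$. None of the graphs below depends on $\beta$.

**Definition 5.2.** An *$(m,k,\ell)$-selector* over a field $\mathbb F$ consists of matrices $A_i\in\mathbb F^{k\times k}$, $U_i\in\mathbb F^{k\times\ell}$ and $W_i\in\mathbb F^{\ell\times k}$, for $1\le i\le m$, such that
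$$
W_iA_jU_i=\begin{cases}I_\ell&i=j,\\0&i\ne j.\end{cases}
$$

A selector remains one over every extension field.

**Lemma 5.3 (A sparse graph of matrices).** Suppose that there is an $(m,k,\ell)$-selector over $\mathbb F_p$, and let $b\ge1$ satisfy
$$
(64k)^2\log_2(pb)\le2b. \tag{7}
$$
Then there are an abelian group $\Gamma$ with $2^{2b}\le|\Gamma|\le2^{4b}$ and a set $S\subseteq\Gamma$ with $|S|\le2^{b/4}$, such that the graph of translations by $S$ satisfies
$$
\mathtt{disc}_\beta(\mathrm{Cay}(\Gamma,S))\le128\,\frac k\ell\,\beta_m+\frac1b.
$$

**Proof.** Put $w=64k$. Let $\mathbb F$ be the smallest extension of $\mathbb F_p$ with $|\mathbb F|^{w^2}\ge2^{2b}$, and let $\Gamma=\mathbb F^{w\times w}$. By (7), we have $|\Gamma|\le2^{2b}p^{w^2}\le2^{4b}$ and $|\mathbb F|\ge pb$.

Let $H$ be a $\beta$-bounded kernel on $\Gamma$, and let $h_t$ be its mean over the pairs $(c,x)$ with $\mathrm{rank}(x-c)=t$. We claim that
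$$
|h_t-h_{t-\ell}|\le2\beta_m\qquad\text{for }2k\le t\le w. \tag{8}
$$

The map $U_i$ is injective and $W_i$ is surjective. Choose an injective $P_i\in\mathbb F^{k\times(k-\ell)}$ with image $\ker W_i$, and choose $Q_i\in\mathbb F^{(k-\ell)\times k}$ with kernel $\mathrm{im}\,U_i$. For $\sigma\in\{\pm1\}^m$, put $A_\sigma=\sum_{j:\sigma_j=1}A_j$. Consider the square matrix of order $2k-\ell$
$$
\begin{pmatrix}A_\sigma&P_i\\Q_i&0\end{pmatrix}.
$$
A vector $(y,z)$ lies in its kernel exactly when $y=U_iu$ with $W_iA_\sigma U_iu=0$, and $z$ is the unique solution of $P_iz=-A_\sigma y$. So the nullity is $0$ if $\sigma_i=1$, and $\ell$ if $\sigma_i=-1$.

Define the $w\times w$ matrices
$$
C_\sigma=(-A_\sigma)\oplus0_{w-k},\qquad
X_i=\begin{pmatrix}0&P_i\\Q_i&0\end{pmatrix}\oplus I_{t-2k+\ell}\oplus0_{w-t}.
$$
Then $X_i-C_\sigma$ has rank $t$ if $\sigma_i=1$, and rank $t-\ell$ otherwise.

Take independent uniform $Z\in\Gamma$ and $g,g'\in GL_w(\mathbb F)$, and set
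$$
c_\sigma=Z+gC_\sigma g',\qquad x_i=Z+gX_ig'.
$$
The point $c_\sigma$ is uniform and independent of $(g,g')$. The difference $x_i-c_\sigma$ is uniform among the matrices of its rank. Thus, for uniform $\sigma$,
$$
h_t-h_{t-\ell}=2\,\mathbb E\,\frac1m\sum_{i=1}^m\sigma_iH(c_\sigma,x_i).
$$
The points $x_i$ do not depend on $\sigma$, so the right side is at most $2\beta_m$. The same holds for its negative, because $-\sigma$ is also uniform. This proves (8).

Start at $t=w$ and subtract $\ell$ until $t<2k$. This takes at most $64k/\ell$ steps. Let $S$ be the set of matrices of the final rank $t$. Then
$$
|S|\le|\mathbb F|^{2tw}\le|\Gamma|^{1/16}\le2^{b/4}.
$$
Finally, a uniform matrix is singular with probability at most $1/(|\mathbb F|-1)\le1/b$. So $h_w$ is within $1/b$ of the mean of $H$. ∎

We need two selectors. The first keeps the number of steps bounded. The second makes $m$ almost as large as the number of matrix entries.

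**Lemma 5.4 (Selectors).**

(a) For every even $v\ge2$, there is a selector over $\mathbb F_2$ with $m=\lfloor e^{v/16}\rfloor$, $k=(2v)^v$ and $\ell=k/4$.

(b) For every prime $p$ and $v\ge1$, there is a selector over $\mathbb F_p$ with $m\ge(p/2v)^{2v-1}$, $k=p^{v+1}$ and $\ell=p^v$.

**Proof.** (a) By Hoeffding's inequality and a union bound, there are $a_1,\dots,a_m\in\{\pm1\}^v$ with $|\langle a_i,a_j\rangle|\le v/2$ for $i\ne j$. Index the coordinates by $\mathbb Z_{2v}^v$, and let $A_j$ be the permutation matrix of translation by $a_j$. The set
$$
E_i=\{x:\langle a_i,x\rangle\in\{0,\dots,v/2-1\}\pmod{2v}\}
$$
has $k/4$ elements. Let $U_i$ be the inclusion of these coordinates, and let $W_i=U_i^{\mathsf T}A_i^{-1}$. Then $W_iA_iU_i=I$.

If $j\ne i$ and $x\in E_i$, then $\langle a_i,x+a_j-a_i\rangle$ lies in $[-3v/2,-1]$ modulo $2v$. So $x+a_j-a_i\notin E_i$, and $W_iA_jU_i=0$.

(b) Work on the space $\mathbb F_p[z_1,\dots,z_v]/(z_1^p,\dots,z_v^p)$, which has dimension $p^v$. Let $Z_1,\dots,Z_v$ be the multiplications by the variables, and let $Z_{v+1},\dots,Z_{2v}$ be the partial derivatives. The latter are well defined in characteristic $p$. For $u\in\mathbb F_p^{2v}$, the operator
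$$
N_u=\sum_{a=1}^v\big(u_aZ_{v+a}-u_{v+a}Z_a\big)
$$
satisfies $[N_u,Z_a]=u_aI$ for all $1\le a\le2v$.

For a form $f$ of degree $p-1$ in $2v$ variables, define $f(Z)$ by fixing an order of the factors in each monomial. Apply the derivation $[N_u,\cdot\,]$ to $f(Z)$ a total of $p-1$ times. By the Leibniz rule, only the terms in which each factor is differentiated once survive. The result is $(p-1)!\,f(u)I=-f(u)I$. Since $(-1)^s\binom{p-1}s\equiv1\pmod p$, expanding the commutators gives
$$
\sum_{s=0}^{p-1}N_u^{\,p-1-s}f(Z)\,N_u^{\,s}=-f(u)I. \tag{9}
$$

These forms make up a space of dimension $m=\binom{p+2v-2}{2v-1}\ge(p/2v)^{2v-1}$. No nonzero form of degree $p-1$ vanishes on all of $\mathbb F_p^{2v}$. Hence there are points $u^1,\dots,u^m$ and forms $f_1,\dots,f_m$ with $f_j(u^i)=\delta_{ij}$.

Let $A_j$ be block diagonal, with $p$ copies of $f_j(Z)$. Let $U_i$ be the block column with entries $N_{u^i}^{\,s}$, and let $W_i$ be the block row with entries $-N_{u^i}^{\,p-1-s}$, for $0\le s<p$. By (9), these matrices form a selector. ∎

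**Lemma 5.5 (Degree reduction).** Let $G$ be a regular graph of degree $D$ on $\Omega$, and let $S$ be a nonempty subset of a finite abelian group $\Gamma$. There is a regular graph $G'$ of degree $|S|^2$ on $\Omega\times\Gamma$ with
$$
\mathtt{disc}_\beta(G')\le\mathtt{disc}_\beta(G)+2\,\mathtt{disc}_\beta(\mathrm{Cay}(\Gamma,S))+D/|\Gamma|.
$$

**Proof.** Assign to each $z\in\Gamma$ one of the permutations of $G$, denoted $\tau_z$, as evenly as possible. Let $G'$ consist of the permutations
$$
(c,y)\mapsto(\tau_{y+s}c,\ y+s+s'),\qquad s,s'\in S.
$$
A random edge of $G'$ is $\big((c,y),(\tau_zc,y')\big)$, where $z=y+s$ and $y'=z+s'$. We change its law in three steps and track the mean of a $\beta$-bounded kernel $H$.

First, condition on $c$ and $s'$. Then $(y,z)$ is a random edge of $\mathrm{Cay}(\Gamma,S)$, and
$$
(y,z)\mapsto H\big((c,y),(\tau_zc,z+s')\big)
$$
is a pullback. So we may make $y$ independent of $(c,z,s')$, at cost $\mathtt{disc}_\beta(\mathrm{Cay}(\Gamma,S))$.

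Second, $c'=\tau_zc$ is uniform and independent of $(y,z,y')$. Condition on $c'$ and $y$. Now $(z,y')$ is a random edge of the Cayley graph, and
$$
(z,y')\mapsto H\big((\tau_z^{-1}c',y),(c',y')\big)
$$
is a pullback. At the same cost, we make $c',y,z,y'$ independent.

Third, $(\tau_z^{-1}c',c')$ is within total variation $D/|\Gamma|$ of a random edge of $G$. Condition on $y$ and $y'$, and make this pair independent, at cost $\mathtt{disc}_\beta(G)+D/|\Gamma|$. ∎

**Proof of Theorem 4.3.** Suppose that for each large $i$ we have an $(m_i,k_i,\ell_i)$-selector satisfying (7) with $b=2^i$. Let $j$ and $J$ be the largest integers with $2^{2^j}\le D$ and $2^{9\cdot2^J}\le n$. Then $j\le J$.

Let $G_J$ consist of all translations of a cyclic group of order $2^{2^J}$. Its discrepancy is zero. For $i=J,\dots,j+1$, obtain $G_{i-1}$ from $G_i$ by Lemma 5.5, using the Cayley graph of Lemma 5.3 with $b=2^i$. By induction, $G_i$ has degree at most $2^{2^i}$.

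Set $G(D,n)=G_j$. Its number of vertices is at least $2^{2^J}\ge n^{1/18}$, and at most $2^{2^J}\prod_{i=j+1}^{J}2^{4\cdot2^i}\le n$. Adding up the errors gives
$$
\mathtt{disc}_\beta(G(D,n))\le3\cdot2^{-j}+256\sum_{i>j}\frac{k_i}{\ell_i}\,\beta_{m_i}. \tag{10}
$$

*Part 1.* Use Lemma 5.4(a), with $v$ the largest even integer not exceeding $i/(4\log_2i)$. Then $k_i\le2^{i/4}$, so (7) holds for large $i$. Also $k_i/\ell_i=4$ and $\log m_i=\Omega(i/\log i)$.

Let $\beta_m$ be the supremum of $\mathtt{Rad}_m(H)$ over all kernels whose fat-shattering dimension is bounded by $\phi$. Since $\log(2/\gamma)\le\phi(\gamma)$, inequality (4) gives $\beta_m\le C\gamma+C\phi(\gamma)/\sqrt m$ for every $\gamma\in(0,1)$. Put
$$
\gamma_i=\sup\{\gamma\in(0,1):\phi(\gamma)\ge m_i^{1/4}\}.
$$
Letting $\gamma$ decrease to $\gamma_i$ gives $\beta_{m_i}\le C\gamma_i+Cm_i^{-1/4}$. If $\gamma_i=1$, this bound is trivial. The terms $m_i^{-1/4}$ are summable, and
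$$
\sum_i\gamma_i=\int_0^1\#\{i:m_i\le\phi(\gamma)^4\}\,d\gamma\le C\int_0^1\log\phi\,\log\log\phi<\infty.
$$
So the right side of (10) tends to zero as $D\to\infty$, uniformly in $n$.

*Part 2.* Fix $v$ with $(2v-3)/(2v+3)\ge\theta$. For large $b=2^i$, Bertrand's postulate gives a prime $p$ between $\frac12b^{1/(2v+3)}$ and $b^{1/(2v+3)}$. Use Lemma 5.4(b) with this prime. Since $k_i^2\le b^{(2v+2)/(2v+3)}$, condition (7) holds for large $i$.

Let $\nu=\mathtt{VC}(H)$. If $\nu=0$, all rows of $H$ coincide and the discrepancy is zero. Otherwise, by (3) we may take $\beta_m=C\sqrt{\nu/m}$. Then
$$
\frac{k_i}{\ell_i}\,\beta_{m_i}\le C_v\sqrt{\nu/p^{2v-3}}\le C_\theta\sqrt{\nu/2^{i\theta}}.
$$
The sum in (10) is thus bounded by a geometric series. Since $2^j\ge\frac12\log_2D$, the claimed bound follows. ∎
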